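\documentclass[11pt]{article}
\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\TXs}[1]{\overline{T}_{X,#1}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\title{On the infinite divisibility of iterated equilibrium distributions
for the Gamma family and Gamma-like tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gamma distribution is infinitely divisible, and so is the exponential limit of its iterated equilibrium distributions. We determine which of the iterates are. The $s$-iterated distribution, $s\geq2$, is infinitely divisible if and only if the shape parameter is at most a threshold $\alpha_s$, and these thresholds increase strictly from $\alpha_2=4$ to a limit $\alpha_*\approx5.545$. The limit does not depend on the Gamma family. For any tail $x^{\alpha-1}\ell(x)e^{-\lambda x}$, with $\alpha,\lambda>0$ and $\ell$ slowly varying, only finitely many iterates are infinitely divisible if $\alpha>\alpha_*$. If $\alpha<\alpha_*$, all but finitely many are self-decomposable, under an asymptotic smoothness condition that cannot be omitted.
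\end{abstract}

\section{Introduction}
The equilibrium distribution of a lifetime is the law of the waiting time in the associated stationary renewal process. Limits of its suitably rescaled iterates were studied by Harkness and Shantaram~\cite{HS69}, van Beek and Braat~\cite{BB73} and Vardi et al.~\cite{VSL81}. Arab, Hadjikyriakou and Oliveira~\cite{AHO19} computed the iterates of convolution powers, and proved that the iterates of every Gamma distribution converge, with no rescaling, to an exponential distribution. This sequence starts and ends in the Gamma convolution semigroup, so it is natural to ask whether the terms in between have convolution roots of all orders. We answer this question, and show that for high iteration steps the answer is the same for a large class of distributions with similar tails.

Throughout, $X$ is a nonnegative random variable, not almost surely zero, with tail $\overline F_X$ and finite moments of all orders. Steps are counted as in \cite{AHO19}, so the equilibrium distribution corresponds to $s=2$.
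\begin{definition}
The $s$-iterated distribution $T_{X,s}$ induced by $X$ has tail given by $\TXs{1}=\overline F_X$ and
\[
\TXs{s}(x)=\frac{\int_x^\infty\TXs{s-1}(t)\,dt}{\int_0^\infty\TXs{s-1}(t)\,dt},\qquad x\geq0,\ s\geq2.
\]
Its Laplace transform is denoted by $\varphi_s(z)=\int e^{-zx}\,T_{X,s}(dx)$.
\end{definition}
For $s\geq2$, Fubini's theorem gives $\TXs{s}(x)=\dE(X-x)_+^{s-1}/\dE X^{s-1}$ (see Arab and Oliveira~\cite{AO}). We shall use the following classical facts.
\begin{theorem}[Chapters III and V in \cite{SH04}, Theorem 25.17 in \cite{Sato}]\label{thm:classical}
Let $\varphi$ be the Laplace transform of a distribution on $[0,\infty)$.
\begin{enumerate}
\item[(a)] If $-\varphi'/\varphi$ is the Laplace transform of a function $k\geq0$, then the distribution is infinitely divisible, with L\'evy density $k(x)/x$. If $k$ is also nonincreasing, it is self-decomposable.
\item[(b)] If the distribution is infinitely divisible and $\varphi$ is finite on $(-1,\infty)$, then the L\'evy--Khintchine formula holds for $\re z>-1$. In particular, $\varphi$ has no zeros there.
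\end{enumerate}
\end{theorem}

The closest earlier work is that of Steutel~\cite{S69} and of van Harn and Steutel~\cite{HS95}, on the infinite divisibility of the equilibrium distribution itself. For Gamma variables this first step involves only the zeros of $(1+z)^\alpha-1$, and we claim no novelty for it. For higher steps, Kristiansen's theorem~\cite{K94}, that a density $f$ is infinitely divisible when $f(x)/x$ is completely monotone, covers the shapes $\alpha\leq2$. We are not aware of a previous characterization for $s\geq3$, nor of a description of how the property evolves with $s$.

We prove that the iterate $T_{X,s}$, $s\geq2$, of a Gamma variable with shape $\alpha$ is infinitely divisible exactly when $\alpha\leq\alpha_s$, where $4=\alpha_2<\alpha_3<\cdots\to\alpha_*\in(5,6)$. Thus the property may be kept, lost for good, or lost and later recovered. For a sum of five i.i.d.\ exponential variables it is lost at $s=2$ and recovered at $s=11$, while for six it never returns. The number $\alpha_*$ is the value at which zeros of the incomplete Gamma function $\Gamma(\alpha,\cdot)$ enter the right half-plane. That it lies between $5$ and $6$ reflects the classical fact that the partial sums of the exponential series are stable polynomials only up to degree four. Our most general result, Theorem~\ref{thm:tail}, shows that $\alpha_*$ is the threshold for all sufficiently smooth Gamma-like tails, whatever $X$ does on a bounded set, and whether or not $X$ is infinitely divisible.

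In Section 2 we reduce the Gamma case to the location of the zeros of a hypergeometric function. In Section 3 we follow these zeros as the shape and the step vary, and obtain the thresholds. Section 4 treats Gamma-like tails, and Section 5 gives applications to convolutions and phase-type distributions.

\section{Laplace transforms of iterated Gamma distributions}
Iteration commutes with changes of scale, so in Sections 2 and 3 we let $X$ have distribution $\Gamma(\alpha,1)$. Write $a=\alpha-1>-1$. For $r\in\{1,2,\ldots,\infty\}$ and $\zeta\in\mathbb{C}\setminus(-\infty,0]$, define
\[
P_r(\zeta)=\int_0^\infty(\zeta+t)^a\Bigl(1+\frac tr\Bigr)^{-r-\alpha}dt.
\]
Powers and $\Arg$ take their principal values. When $r=\infty$, expressions in $r$ are read as their limits, so that $P_\infty(\zeta)=e^\zeta\,\Gamma(\alpha,\zeta)$.

The function $P_r$ extends continuously to both banks of the cut and to the origin, where $P_r(0)=r^\alpha B(\alpha,r)$ and $P_\infty(0)=\Gamma(\alpha)$. Integrating the $t$-derivative of $(\zeta+t)^a(1+t/r)^{-r-a}$ gives
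\begin{equation}\label{eq:ode}
(1-\zeta/r)P_r'(\zeta)=P_r(\zeta)-\zeta^a.
\end{equation}
Moreover, uniformly in the cut plane,
\begin{equation}\label{eq:infty}
P_r(\zeta)\sim(1+a/r)^{-1}\zeta^a,\qquad|\zeta|\to\infty.
\end{equation}
This follows by dominated convergence. When $a<0$ one first removes the range $|\zeta+t|<|\zeta|/2$, which contributes $O(|\zeta|^{-1})$.

Proving infinite divisibility through a Stieltjes representation of a logarithmic derivative is a known method (see Ismail and Kelker~\cite{IK79}). For hypergeometric functions, zeros in the cut plane are counted in Runckel~\cite{R71}, and representations of ratios with zero-free denominator are given by Dyachenko and Karp~\cite{DK21}. We need to allow zeros, and give a direct argument.

\begin{lemma}\label{lem:K}
If $P_r$ has no zeros with $\re\zeta>0$, then on this half-plane $\alpha/\zeta-P_r'(\zeta)/P_r(\zeta)$ is the Laplace transform of a bounded continuous function $K_r$ with $\inf_{x\geq0}K_r(x)>0$.
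\end{lemma}
\begin{proof}
We show first that $P_r$ has finitely many zeros $\zeta_1,\ldots,\zeta_N$, with $|a-N|<1$, and that
\begin{equation}\label{eq:rep}
\frac{P_r'(\zeta)}{P_r(\zeta)}=\sum_{j=1}^N\frac1{\zeta-\zeta_j}+\int_0^\infty\frac{\rho(t)}{\zeta+t}\,dt,
\end{equation}
where $\rho$ has constant sign and integral $a-N$. If $a$ is an integer, $P_r$ is a polynomial of degree $a$, and this holds with $\rho=0$, counting all its zeros.

Otherwise, let $N$ be the even integer nearest to $a$. Splitting the defining integral gives $P_r(-t+i0)=A(t)+e^{i\pi a}B(t)$ for $t>0$, with $A(t),B(t)>0$. The imaginary part never vanishes. Hence, by (\ref{eq:infty}), the argument goes from $0$ to $\pi(a-N)$ as $t$ goes from $0$ to $\infty$. On a large keyhole contour the total increment of the argument is $2\pi a-2\pi(a-N)$, so there are $N$ zeros. By (\ref{eq:ode}),
\[
\rho(t):=\frac1\pi\frac{d}{dt}\arg P_r(-t+i0)=-\frac1\pi\im\frac{P_r'}{P_r}(-t+i0)
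=\frac{t^aA(t)\sin\pi a}{\pi(1+t/r)|P_r(-t+i0)|^2},
\]
which has constant sign and integral $a-N$. By (\ref{eq:ode}) and (\ref{eq:infty}), $P_r'/P_r$ tends to $0$ at infinity and is $O(1+|\zeta|^a)$ at the origin. Cauchy's formula on the same contour now gives (\ref{eq:rep}).

The required function is therefore
\[
K_r(x)=\alpha-\sum_{j=1}^Ne^{\zeta_jx}-\int_0^\infty e^{-xt}\rho(t)\,dt.
\]
It is real, as nonreal zeros occur in conjugate pairs. Since $\re\zeta_j\leq0$, it is bounded and $K_r\geq\alpha-N-(a-N)_+=\min(1,\alpha-N)>0$.
\end{proof}

\begin{proposition}\label{prop:crit}
Let $X$ have distribution $\Gamma(\alpha,1)$, $s\geq2$ and $r=s-1$. Then $T_{X,s}$ is infinitely divisible if and only if $P_r$ has no zeros with $\re\zeta>0$. In that case its L\'evy density is $x^{-1}e^{-x}K_r(x/r)$.
\end{proposition}
\begin{proof}
The density of $T_{X,s}$ is proportional to $e^{-x}\int_0^\infty u^{r-1}(x+u)^ae^{-u}\,du$. Put $w=1+z>0$, substitute $x=ut$ in the Laplace transform and integrate in $u$. The result is a multiple of $\int_0^\infty(1+t)^a(1+wt)^{-r-\alpha}dt=(rw)^{-\alpha}P_r(rw)$. As $P_r(r)=r^a$ by (\ref{eq:ode}),
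\[
\varphi_s(z)=r^{-a}(1+z)^{-\alpha}P_r\bigl(r(1+z)\bigr),\qquad\re z>-1.
\]
Necessity follows from Theorem~\ref{thm:classical}(b). Conversely, by Lemma~\ref{lem:K}, $-\varphi_s'/\varphi_s$ is the Laplace transform of $e^{-x}K_r(x/r)$, and Theorem~\ref{thm:classical}(a) applies.
\end{proof}

\section{Thresholds for the Gamma family}
We locate the zeros by means of the plane curve
\begin{equation}\label{eq:curve}
\gamma_r(y)=1-\Bigl(1-\frac{iy}r\Bigr)^r\frac{P_r(iy)}{P_r(0)}
=\frac{e^{i\pi\alpha/2}}{P_r(0)}\int_0^yt^a\Bigl(1-\frac{it}r\Bigr)^{r-1}dt,\qquad y\geq0,
\end{equation}
where the second equality comes from (\ref{eq:ode}). Its tangent has direction $\pi\alpha/2-\tau(y)$, where $\tau(y)=(r-1)\arctan(y/r)$. Note that $0\leq\tau'\leq1$. Define $Z$ by
\[
\gamma_r(y)=e^{i(\pi\alpha/2-\tau(y))}Z(y),\qquad\mbox{so that}\qquad\gamma_r/\gamma_r'=Z/|\gamma_r'|.
\]
The next lemma says that the curve moves outwards and never turns counterclockwise about the origin.

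\begin{lemma}\label{lem:spiral}
Let $\alpha\geq3$. For $y>0$, $\re Z(y)>0$ and $\im Z(y)\geq0$. Consequently, $|\gamma_r|$ increases from $0$ to $\infty$ with positive derivative, and the argument
\[
\theta_r(y)=\pi\alpha/2-\tau(y)+\Arg Z(y)
\]
of $\gamma_r(y)$ is nonincreasing, with $\theta_r(0+)=\pi\alpha/2$. For $r\geq2$, the radius of curvature of $\gamma_r$ is strictly increasing.
\end{lemma}
\begin{proof}
For $r=1$ we have $\gamma_1(y)=(iy)^\alpha$ and everything is clear. For $r\geq2$, the radius of curvature $|\gamma_r'|/\tau'$ is a positive multiple of $y^a(1+y^2/r^2)^{(r+1)/2}$. This is increasing and convex in $y$, and $y$ is increasing and convex in $\tau$. Writing $R$ for the radius as a function of $\tau$, we thus have $R(0)=R'(0)=0$ and $R',R''>0$ away from the origin. Now $Z=\int_0^\tau R(\sigma)e^{i(\tau-\sigma)}d\sigma$, and integration by parts gives
\[
Z=\int_0^\tau\bigl(R''(\sigma)+iR'(\sigma)\bigr)\bigl(1-\cos(\tau-\sigma)\bigr)\,d\sigma.
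\]
This proves the first claim. The monotonicity follows from $(\log\gamma_r)'=|\gamma_r'|/Z$, and $|\gamma_r|\to\infty$ by (\ref{eq:infty}) and (\ref{eq:curve}).
\end{proof}

For $\alpha\geq3$, let $y_r$ be the unique point with $|\gamma_r(y_r)|=1$, and put $\Theta_r(\alpha)=\theta_r(y_r)$. This single angle decides where the zeros lie.

\begin{lemma}\label{lem:count}
Let $\alpha\geq3$. Then $P_r$ has a zero with $\re\zeta>0$ if and only if $\Theta_r(\alpha)>2\pi$. If $\Theta_r(\alpha)<2\pi$, it has no zeros with $\re\zeta\geq0$.
\end{lemma}
\begin{proof}
Write $\Theta_r=2\pi k+\vartheta$, with $k$ an integer and $0<\vartheta\leq2\pi$. By (\ref{eq:curve}), the only possible zero of $P_r$ on the positive imaginary axis is $iy_r$. It occurs when $\vartheta=2\pi$, and is simple. We follow the argument of $P_r$ up this axis, passing to the right of that zero if it is present. We claim that it equals
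\[
\begin{array}{ll}
r\arctan(y/r)+\Arg(1-\gamma_r(y)),&y<y_r,\\[1mm]
r\arctan(y/r)+\theta_r(y)-\pi-2\pi k+\Arg(1-1/\gamma_r(y)),\quad&y>y_r.
\end{array}
\]
Each line is a continuous argument of $P_r(iy)$. If $\vartheta<2\pi$, they agree at $y_r$, because $\Arg(1-e^{\pm i\vartheta})=\pm(\vartheta-\pi)/2$. If $\vartheta=2\pi$, both principal arguments tend to $\Arg\gamma_r'(y_r)$, so there is a jump of $\pi$, which is the contribution of the small half-circle. This proves the claim.

As $y\to\infty$, the second line is
\[
\pi a/2-2\pi k+\bigl[\arctan(y/r)+\Arg Z(y)-\pi/2\bigr]+o(1).
\]
The bracket lies in $[-\pi/2,\pi/2]$, so (\ref{eq:infty}) forces it to tend to $0$. Also, $P_r>0$ on $[0,\infty)$, and its argument increases by $\pi a/2+o(1)$ along a large quarter-circle. Hence $P_r$ has exactly $k$ zeros in the open first quadrant. In particular $k\geq0$, and both statements follow by conjugation.
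\end{proof}

We next show that $\Theta_r(\alpha)$ is monotone in each parameter.

\begin{lemma}\label{lem:alpha}
For every $r\leq\infty$, $\Theta_r$ is continuous and strictly increasing on $[4,\infty)$, and $\Theta_r(4)\leq2\pi<\Theta_r(6)$.
\end{lemma}
\begin{proof}
Let $\alpha\geq4$ and $0<y\leq(\alpha+1)/2$. Put $m(t)=|1-iyt/r|^{r-1}$ and $M=\int_0^1t^am(t)\,dt$. The function $m$ is nondecreasing, and $1\leq m\leq e^{y/2}$ on $[0,1]$, because $\log(1+u^2)\leq u$ for $u\geq0$. Let $V$ have density $t^am(t)/M$ on $(0,1)$, and let $\Delta=\tau(y)-\tau(yV)$. Then
\begin{equation}\label{eq:Z}
Z(y)=\frac{y^\alpha M}{P_r(0)}\,\dE e^{i\Delta},\qquad0\leq\Delta\leq y(1-V).
\end{equation}
The variable $V$ is stochastically larger than a Beta$(\alpha,1)$ variable. Hence $\dE\Delta\leq\frac{y}{\alpha+1}\leq\frac12$ and $\dE\Delta^2\leq\frac{2y^2}{(\alpha+1)(\alpha+2)}\leq\frac12$. Using also $\im Z\geq0$, we obtain
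\begin{equation}\label{eq:bounds}
\dE\cos\Delta\geq\tfrac34,\qquad0\leq\dE\sin\Delta\leq\tfrac12,\qquad\dE|\log V|\leq\tfrac1\alpha\leq\tfrac14.
\end{equation}

\emph{An upper bound for $y_r$.} Jensen's inequality gives $\Gamma(r+\alpha)\geq r^\alpha\Gamma(r)$, that is, $P_r(0)\leq\Gamma(\alpha)$. So
\begin{equation}\label{eq:lower}
|\gamma_r(y)|\geq\frac{3y^\alpha}{4\Gamma(\alpha+1)}.
\end{equation}
The function $\bigl(\frac{\alpha+1}2\bigr)^\alpha/\Gamma(\alpha+1)$ equals $\frac{625}{384}>\frac43$ at $\alpha=4$. As $\Gamma'(x)/\Gamma(x)<\log x$, its logarithmic derivative is at least $\frac45-\log2>0$. Therefore $y_r<(\alpha+1)/2$. For $\alpha=6$, (\ref{eq:lower}) and $\pi^6>960$ give $y_r<\pi$, whence $\Theta_r(6)\geq3\pi-y_r>2\pi$. The inequality $\Theta_r(4)\leq2\pi$ is contained in Lemma~\ref{lem:spiral}.

\emph{A lower bound for $y_r$.} Take $y=y_r$ from now on, and set $b=\log y_r-\partial_\alpha\log P_r(0)$. By (\ref{eq:Z}), $\alpha P_r(0)\leq y_r^\alpha e^{y_r/2}$, so $\log y_r\geq\frac1\alpha\log(\alpha P_r(0))-\frac5{16}$. For finite $r$,
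\begin{align*}
\frac{\log(\alpha P_r(0))}\alpha-\partial_\alpha\log P_r(0)
&=\sum_{j=0}^{r-1}\frac1{\alpha+j}-\frac1\alpha\sum_{j=1}^{r-1}\log\Bigl(1+\frac\alpha j\Bigr)\\
&\geq\int_0^r\Bigl(\frac1{\alpha+u}-\frac1\alpha\log\Bigl(1+\frac\alpha u\Bigr)\Bigr)du
=-\frac r\alpha\log\Bigl(1+\frac\alpha r\Bigr)\geq-1,
\end{align*}
and the bound passes to $r=\infty$. Thus $b\geq-\frac{21}{16}$.

\emph{The derivative.} By the implicit function theorem, $y_r$ and $\Theta_r$ are differentiable in $\alpha$. Differentiate $\gamma_r(y_r)=e^{i\Theta_r}$, divide by $\gamma_r'$ and take imaginary parts, to get
\[
\Theta_r'(\alpha)\,\re(\gamma_r/\gamma_r')=\im(\partial_\alpha\gamma_r/\gamma_r').
\]
The real part on the left is positive. By (\ref{eq:curve}), the right-hand side is a positive multiple of $\im\dE\bigl[e^{i\Delta}(i\pi/2+b+\log V)\bigr]$. By (\ref{eq:bounds}), this is at least $\frac{3\pi}8-\frac{21}{32}-\frac14>0$.
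\end{proof}

The dependence on the step is handled by the Tait--Kneser theorem (see~\cite{GTT13}): along a plane arc with strictly increasing finite radius of curvature, the osculating discs are strictly nested.

\begin{lemma}\label{lem:step}
Let $\alpha\geq3$. Then $\Theta_r(\alpha)$ decreases strictly to $\Theta_\infty(\alpha)$ as $r\to\infty$.
\end{lemma}
\begin{proof}
Let $r$ be finite. By (\ref{eq:curve}), $\gamma_r(rv)$ is the regularized incomplete Beta function $I_w(\alpha,r)$ at $w=iv$. The standard relation $I_w(\alpha,r+1)=I_w(\alpha,r)+w^\alpha(1-w)^r/(rB(\alpha,r))$ becomes
\begin{equation}\label{eq:contig}
\gamma_{r+1}((r+1)v)=\gamma_r(rv)+v(1-iv)\gamma_r'(rv).
\end{equation}
Since $-\pi/2<\Arg(\gamma_r'/\gamma_r)\leq0$, the quotient $\gamma_{r+1}((r+1)v)/\gamma_r(rv)$ has negative imaginary part for every $v>0$. Both arguments start at $\pi\alpha/2$, so $\theta_{r+1}((r+1)v)<\theta_r(rv)$. Choose $v=y_{r+1}/(r+1)$ and $y=rv$. Then $\Theta_{r+1}<\theta_r(y)$, which settles the case $r=1$, where $\theta_1$ is constant.

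For $r\geq2$, let $D$ be the open osculating disc of $\gamma_r$ at $y$. It has centre $\gamma_r(y)-iq\gamma_r'(y)$ and radius $q|\gamma_r'(y)|$, where $q=1/\tau'(y)=\frac r{r-1}(1+v^2)$. As
\[
|v(1-iv)+iq|^2=q^2-v^2(2q-1-v^2)<q^2,
\]
(\ref{eq:contig}) shows that $e^{i\Theta_{r+1}}\in D$. By the Tait--Kneser theorem, $0=\gamma_r(0)\in D$, while $\gamma_r(t)\notin D$ for $t>y$. If $\Theta_r\leq\Theta_{r+1}$, there would be some $t\in(y,y_r]$ with $\theta_r(t)=\Theta_{r+1}$. Since $|\gamma_r(t)|\leq1$, the point $\gamma_r(t)$ would lie on the segment from $0$ to $e^{i\Theta_{r+1}}$, hence in $D$. This is a contradiction, so $\Theta_{r+1}<\Theta_r$.

Finally, $\gamma_r$, $\tau$ and $Z$ converge locally uniformly as $r\to\infty$, and $|\gamma_\infty|$ is strictly increasing. So $y_r\to y_\infty$ and $\Theta_r\to\Theta_\infty$.
\end{proof}

By Lemma~\ref{lem:alpha}, there are unique numbers $\alpha_s$, $s\geq2$, and $\alpha_*$ in $[4,6)$ such that
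\[
\Theta_{s-1}(\alpha_s)=2\pi\qquad\mbox{and}\qquad\Theta_\infty(\alpha_*)=2\pi.
\]
Numerically, $\alpha_3\approx4.313$ and $\alpha_*\approx5.545$. These approximations are not used in any proof.

\begin{theorem}\label{thm:gamma}
Let $X$ be Gamma distributed with shape parameter $\alpha>0$, and let $s\geq2$. Then $T_{X,s}$ is infinitely divisible if and only if $\alpha\leq\alpha_s$. The thresholds satisfy
\[
4=\alpha_2<\alpha_3<\alpha_4<\cdots,\qquad\lim_{s\to\infty}\alpha_s=\alpha_*.
\]
\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop:crit} with $r=s-1$.
\begin{description}
\item[{\rm\textit{The case $\alpha<3$.}}] If $\re\zeta\geq0$, the numbers $(\zeta+t)^a$, $t>0$, lie in a sector of opening at most $|a|\pi/2<\pi$. So $P_r(\zeta)\neq0$.
\item[{\rm\textit{The case $3\leq\alpha<4$.}}] Here $\Theta_r(\alpha)\leq\pi\alpha/2<2\pi$, and Lemma~\ref{lem:count} excludes zeros with $\re\zeta\geq0$.
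\item[{\rm\textit{The case $\alpha\geq4$.}}] By Lemmas~\ref{lem:count} and~\ref{lem:alpha}, there is a zero with $\re\zeta>0$ exactly when $\alpha>\alpha_s$.
\end{description}
As $\Theta_1(\alpha)=\pi\alpha/2$, we have $\alpha_2=4$. The remaining statements follow from Lemmas~\ref{lem:alpha} and~\ref{lem:step}.
\end{proof}

\begin{remark}\label{rem:limit}
The same three cases, with $r=\infty$, show that $P_\infty$ has a zero with $\re\zeta>0$ if $\alpha>\alpha_*$, and no zeros with $\re\zeta\geq0$ if $\alpha<\alpha_*$.
\end{remark}

\begin{corollary}\label{cor:erlang}
Let $X$ be the sum of $n$ i.i.d.\ exponential variables, and $s\geq2$. Then $T_{X,s}$ is infinitely divisible if and only if either $n\leq4$, or $n=5$ and $s\geq11$. In particular, $5<\alpha_*<6$.
\end{corollary}
\begin{proof}
Only $n=5$ needs an argument. Then $P_r$ is a quartic, and (\ref{eq:curve}) gives $(1-w)^rP_r(rw)/P_r(0)=1+O(w^5)$. So $P_r(rw)/P_r(0)=\sum_{k=0}^4c_kw^k$, with $c_k=\binom{r+k-1}k$. By the Routh--Hurwitz criterion, all its zeros have negative real part if
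\[
c_1c_2c_3-c_0c_3^2-c_1^2c_4=\frac{rc_3}{12}\,(r^2-9r-4)
\]
is positive, and some zero has positive real part if this number is negative. It is negative for $r\leq9$ and positive for $r\geq10$.
\end{proof}

\section{Iterated distributions induced by Gamma-like tails}
Outside the Gamma family there is no differential equation to work with. Nor is it enough to know that the iterates converge, since the L\'evy density has to be nonnegative on the whole half-line. We shall approximate it uniformly, with small relative error.

Following Section 1.8 of Bingham et al.~\cite{BGT}, call $g$ \emph{smoothly varying} with index $a$ if it is positive and $C^\infty$ near infinity, and
\[
\lim_{x\to\infty}\frac{x^kg^{(k)}(x)}{g(x)}=(a)_k:=a(a-1)\cdots(a-k+1),\qquad k\geq1.
\]
Examples are $x^a(\log x)^\beta$ and finite sums $\sum_{j\geq0}d_jx^{a-j}$ with $d_0>0$. We put $(a)_0=1$ and keep the notation $a=\alpha-1$.

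Let $\xi_n$ have distribution $\Gamma(n,1)$. For a function $f$ on $[0,\infty)$, write
\[
f_n(x)=\dE f(x+\xi_n)=\frac{e^x}{(n-1)!}\int_x^\infty(t-x)^{n-1}e^{-t}f(t)\,dt.
\]
If $h(x)=e^x\overline F_X(x)$, the density of $T_{X,n+2}$ is thus proportional to $e^{-x}h_n(x)$. Three auxiliary results are needed.

\begin{lemma}\label{lem:average}
Let $f$ be measurable and locally bounded on $[0,\infty)$, and let $v$ be regularly varying. If $f/v\to c$ at infinity, then $f_n(x)/v(n+x)\to c$ as $n\to\infty$, uniformly in $x\geq0$. If $f=O(v)$, this quotient is uniformly bounded for large $n$.
\end{lemma}
\begin{proof}
The variable $U=(x+\xi_n)/(x+n)$ lies between $1$ and $\xi_n/n$. So, uniformly in $x$, it tends to $1$ in probability, and $\dE(U^p+U^{-p})$ is bounded for each $p$ and large $n$. By Potter's bounds~\cite[Theorem 1.5.6]{BGT} and local boundedness, $|f(x+\xi_n)|/v(n+x)\leq C(U^p+U^{-p})$ for some $p$. This gives the second claim. The first follows from the uniform convergence theorem for regularly varying functions and uniform integrability.
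\end{proof}

For $\re w>0$ and $j=0,1,2$, put
\[
\cA_jf(w)=w^{j+1}\int_0^\infty x^je^{-wx}f(x)\,dx.
\]
The next estimate holds uniformly up to the imaginary axis. Its scale $L$ treats the ranges $n|w|\leq1$ and $n|w|\geq1$ at once.

\begin{lemma}\label{lem:symbol}
Let $\alpha>0$ and fix an integer $m>2\alpha+3$. Given $n\geq1$ and $\re w>0$, set $L=n+1/|w|$ and $u=u(x)=(n+x)/L$. If
\begin{equation}\label{eq:symbol}
|d^{(k)}(x)|\leq\varepsilon\,(n+x)^{-k}u^a\max(u^{\alpha/2},u^{-\alpha/2}),\qquad x\geq0,\ 0\leq k\leq m,
\end{equation}
then $|\cA_jd(w)|\leq C\varepsilon$ for $j=0,1,2$, where $C$ depends only on $\alpha$ and $m$.
\end{lemma}
\begin{proof}
Split the integral at $x_0=1/|w|$. On $[0,x_0]$ we have $x/x_0\leq u\leq1$, so $|d(x)|\leq\varepsilon\max(1,(x/x_0)^{\alpha/2-1})$, and this part contributes at most $C\varepsilon$. On $[x_0,\infty)$ we have $1\leq u\leq x/x_0$, so $|(x^jd)^{(k)}|\leq C\varepsilon x^{j-k}(x/x_0)^{2\alpha}$. Integrate by parts $m$ times. The boundary terms are at most $C\varepsilon(|w|x_0)^{j-k}=C\varepsilon$, and the remainder is at most
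\[
C\varepsilon|w|^{j+1-m}\int_{x_0}^\infty x^{j-m}(x/x_0)^{2\alpha}dx=\frac{C\varepsilon}{m-j-2\alpha-1}.\qedhere
\]
\end{proof}

The following inversion criterion is due to Pr\"uss (see~\cite{P93}). We include its short proof.

\begin{lemma}\label{lem:invert}
If $D$ is analytic on $\re w>0$ and $|wD(w)|+|w^2D'(w)|\leq\eta$ there, then $D$ is the Laplace transform of a continuous function on $(0,\infty)$ bounded by $2\eta$.
\end{lemma}
\begin{proof}
The function $q(x)=-\frac1{2\pi i}\int_{\re w=c}e^{xw}D'(w)\,dw$ does not depend on $c>0$. Taking $c=1/x$ gives $|q(x)|\leq e\eta x/2$. By Fubini's theorem and Cauchy's formula, $q$ has transform $-D'$. So the transform of $q(x)/x$ differs from $D$ by a constant, and both vanish at $+\infty$.
\end{proof}

\begin{theorem}\label{thm:tail}
Let $\alpha,\lambda>0$, and assume that $h(x)=e^{\lambda x}\overline F_X(x)$ is regularly varying at infinity with index $\alpha-1$.
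\begin{enumerate}
\item[(a)] If $\alpha>\alpha_*$, then $T_{X,s}$ is infinitely divisible for only finitely many $s$.
\item[(b)] If $\alpha<\alpha_*$ and $h(x)=g(x)+O(x^{-4})$ with $g$ smoothly varying, then $T_{X,s}$ is self-decomposable, hence infinitely divisible, for all large $s$. As $s\to\infty$, its L\'evy density is
\[
\frac{e^{-\lambda x}}x\,K_\infty\Bigl(\frac{\lambda x}{s-2}\Bigr)\bigl(1+o(1)\bigr),\qquad\mbox{uniformly in }x>0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may take $\lambda=1$. Let $n=s-2$, and let $G_n$ be the Laplace transform of $h_n$. It is finite for $\re w>0$, and $\varphi_s(z)=G_n(1+z)/G_n(1)$. We compare $G_n$ with
\[
G(\zeta)=\int_0^\infty e^{-\zeta t}(1+t)^a\,dt=\zeta^{-\alpha}P_\infty(\zeta).
\]

\emph{The case $\alpha>\alpha_*$.} By Lemma~\ref{lem:average} and Potter's bounds, $h_n(nt)/h(n)$ converges to $(1+t)^a$ and is dominated by $C(1+t)^\alpha$. Hence $G_n(\zeta/n)/(nh(n))\to G(\zeta)$ locally uniformly on $\re\zeta>0$. By Remark~\ref{rem:limit} and Hurwitz's theorem, $G_n$ has a zero with positive real part for all large $n$. Theorem~\ref{thm:classical}(b) gives (a).

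\medskip
\emph{The case $\alpha<\alpha_*$.} The function $g$ has index $a$, and we modify it on a bounded set to make it positive and smooth on $[0,\infty)$. Let $L$ and $u$ be as in Lemma~\ref{lem:symbol}. All estimates below are for $n\to\infty$, uniformly in $x\geq0$ and $\re w>0$.

We begin with the smooth part. Lemma~\ref{lem:average}, applied to $g^{(k)}$, gives
\begin{equation}\label{eq:gn}
g_n^{(k)}(x)=(n+x)^{-k}g(n+x)\bigl((a)_k+o(1)\bigr).
\end{equation}
Both $n+x$ and $L$ are at least $n$. The uniform convergence theorem for $u$ in compact subsets of $(0,\infty)$, and Potter's bounds with exponent $\alpha/4$ for the other $u$, therefore give
\[
g(n+x)/g(L)=u^a+o(1)\,u^a\max(u^{\alpha/2},u^{-\alpha/2}).
\]
So (\ref{eq:symbol}) holds with $\varepsilon=o(1)$ for $d=g_n/g(L)-u^a$ and for $d=g_n'/g(L)$. It holds with $\varepsilon=O(1)$ for $d=u^a$.

Next consider the remainder $f=h-g$. Although $f$ need not be continuous, $f_n'=f_n-f_{n-1}$ for $n\geq2$. Lemma~\ref{lem:average} thus gives $f_n^{(k)}(x)=O((n+x)^{-4})$ for $k\leq4$. If $|w|\leq1$, direct integration yields $\cA_jf_n=O(|w|/n)$. If $|w|\geq1$, integrating by parts $j+1$ times yields
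\[
|\cA_jf_n|\leq j!\,|f_n(0)|+\int_0^\infty|(x^jf_n)^{(j+1)}|\,dx=O(1/n).
\]
In both cases $\cA_jf_n=O(1/L)$, and the same argument applies to $f_n'$. This is $o(g(L))$, because $a>-1$.

Put $A_j=\cA_jh_n/g(L)$, $B_j=\cA_jh_n'/g(L)$ and $A_j^0=\cA_j(u^a)$. By the above and Lemma~\ref{lem:symbol},
\begin{equation}\label{eq:AB}
A_j=A_j^0+o(1),\qquad A_j^0=O(1),\qquad B_j=o(1),\qquad j=0,1,2.
\end{equation}
With $\zeta=nw$ we have $|A_0^0|=(n/L)^a|\zeta G(\zeta)|=|P_\infty(\zeta)|/(1+|\zeta|)^a$. This is bounded away from zero, by Remark~\ref{rem:limit} and (\ref{eq:infty}). Hence, for large $n$, $\Lambda_n=-G_n'/G_n$ is analytic on $\re w>0$, and
\begin{equation}\label{eq:Lambda}
w\Lambda_n=\frac{A_1}{A_0},\qquad w^2\Lambda_n'=\frac{A_1^2}{A_0^2}-\frac{A_2}{A_0}.
\end{equation}
The same formulas, with $A_j^0$ in place of $A_j$, hold for $\Lambda_n^0(w)=-nG'(nw)/G(nw)$. By Lemma~\ref{lem:K}, $\Lambda_n^0$ is the Laplace transform of $K_\infty(x/n)$. Applying Lemma~\ref{lem:invert} to $\Lambda_n-\Lambda_n^0$, we find that $\Lambda_n$ is the Laplace transform of a continuous real function
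\[
\kappa_n(x)=K_\infty(x/n)+o(1).
\]
As $\inf K_\infty>0$, the function $\kappa_n$ is bounded below by a fixed positive constant for large $n$. Since $-\varphi_s'(z)/\varphi_s(z)=\Lambda_n(1+z)$, Theorem~\ref{thm:classical}(a) gives infinite divisibility and the stated L\'evy density.

It remains to show that $e^{-x}\kappa_n(x)$ is nonincreasing. Integration by parts gives $A_1=A_0+B_1/w$ and $A_2=2A_1+B_2/w$. For $D=w\Lambda_n-1$, (\ref{eq:Lambda}) then becomes
\[
wD=\frac{B_1}{A_0},\qquad w^2D'=\frac{A_1B_1}{A_0^2}-\frac{B_2}{A_0}.
\]
Both are $o(1)$ by (\ref{eq:AB}), so $D$ is the transform of a continuous function which is uniformly $o(1)$. As $\Lambda_n=(1+D)/w$, this function is $\kappa_n'$. Hence $\kappa_n'<\kappa_n$ for large $n$, as required.
\end{proof}

Regular variation alone does not suffice in part (b), even if $\overline F_X(x)\sim e^{-x}$.

\begin{example}
Let $\overline F_X(x)=e^{-x}\bigl(1+\frac13(1+x)^{-1/5}\sin x\bigr)$, which is decreasing. Then $\varphi_2(w-1)$ is proportional to $\frac1w+\frac1{6i}(G(w-i)-G(w+i))$, where $G$ is as above with $\alpha=4/5$. So, for $s=2$, $z=-1+\sigma$ and $\sigma\downarrow0$,
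\[
\varphi_s(z)\asymp\sigma^{-1},\qquad|\varphi_s(z+i)|\asymp\sigma^{-4/5},\qquad\varphi_s(z+2i)=O(1).
\]
These estimates hold for every $s\geq1$, because $\varphi_{s+1}(z)$ is proportional to $(1-\varphi_s(z))/z$. We now borrow the trigonometric argument used for the zeta function in the prime number theorem. As $3-4\cos x+\cos2x\geq0$, a L\'evy--Khintchine formula would imply $|\varphi_s(z+i)|^4\leq\varphi_s(z)^3|\varphi_s(z+2i)|$. This fails for small $\sigma$, since $16/5>3$. So no iterate is infinitely divisible.
\end{example}

\begin{remark}
Theorem~\ref{thm:tail} does not decide the case $\alpha=\alpha_*$. For the Gamma distribution with this shape, Theorem~\ref{thm:gamma} shows that no $T_{X,s}$ with $s\geq2$ is infinitely divisible.
\end{remark}

\section{Iterated distributions of convolutions and phase-type variables}
Adding an independent variable with a lighter tail to a Gamma variable does not move the limiting threshold. The added variable may, for instance, be bounded or discrete.

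\begin{corollary}
Let $X=X_1+Y$, where $X_1$ has distribution $\Gamma(\alpha,1)$, and $Y\geq0$ is independent of $X_1$ with $\dE e^{(1+\delta)Y}<\infty$ for some $\delta>0$. For all large $s$, $T_{X,s}$ is self-decomposable if $\alpha<\alpha_*$, and is not infinitely divisible if $\alpha>\alpha_*$.
\end{corollary}
\begin{proof}
Let $H(x)=e^x\overline F_{X_1}(x)$ for real $x$, so that $e^x\overline F_X(x)=\dE[e^YH(x-Y)]$. As $H(x-Y)\leq C(1+x)^\alpha$ for $x\geq0$, the event $Y>x/2$ contributes an exponentially small term. For $x>0$, $H(x)=P_\infty(x)/\Gamma(\alpha)$ has an asymptotic expansion at infinity in the powers $x^{a-j}$. On $Y\leq x/2$, insert this expansion and apply Taylor's formula to each $(x-Y)^{a-j}$. Since every $\dE[Y^ke^Y]$ is finite, we get $e^x\overline F_X(x)=\sum_{j=0}^Jd_jx^{a-j}+O(x^{-4})$ for some $J$, with $d_0>0$. Theorem~\ref{thm:tail} applies.
\end{proof}

The Laplace transform of a phase-type distribution is rational and has a unique pole of maximal real part (O'Cinneide~\cite{OC90}). The order of this dominant pole settles the question for the whole class.

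\begin{corollary}
Let $X$ have a phase-type distribution whose dominant pole has order $m$. For all large $s$, $T_{X,s}$ is self-decomposable if $m\leq5$, and is not infinitely divisible if $m\geq6$. In particular, the iterates of a sum of $n$ independent copies of $X$ are eventually infinitely divisible if and only if $nm\leq5$.
\end{corollary}
\begin{proof}
If the dominant pole is $-\lambda$, partial fractions show that $e^{\lambda x}\overline F_X(x)$ is a polynomial of degree $m-1$ plus an exponentially small term. Apply Theorem~\ref{thm:tail} with $\alpha=m$, recalling from Corollary~\ref{cor:erlang} that $5<\alpha_*<6$. For the sum, the dominant pole has order $nm$.
\end{proof}

\begin{remark}
For the Weibull family, the other one studied in \cite{AHO19}, classical results (Chapter III in \cite{SH04}) show that the step plays no role. If the shape parameter is at most $1$, every iterate has a completely monotone density, and is therefore infinitely divisible. If it exceeds $1$, then $-\log\TXs{s}(x)/(x\log x)\to\infty$ for every $s$, which is impossible for a nondegenerate infinitely divisible law on the half-line.
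\end{remark}

\end{document}
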